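# How Many Unlabeled Curves Does the Partially Linear Functional Additive Model Need? Three Sharp Thresholds for Gaussian Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partially linear functional additive model when $N$ curves are recorded but only $n\le N$ of them have a response. The curves are Gaussian and fully observed, their eigenvalue gaps decay polynomially, and the errors are normal. The regression involves a fixed number of bounded scalar covariates and $r$-smooth functions of boundedly many of the first $q$ principal component scores. We prove that the minimax prediction risk has exact order $\min\{1,\ n^{-2r/(2r+1)}+n^{-1}\log q+q/\sqrt{nN}\}$. Suppose also that $\log q=o(n)$, that active effects are bounded away from zero, and that the scalar covariates satisfy nondegeneracy and Lipschitz conditions. Then, uniformly over the model, consistent prediction is possible exactly when $N\gg q^2/n$, consistent selection exactly when $N\gg q^2$, and the oracle distribution of the linear coefficients exactly when $N\gg nq^2$. Our estimators use exhaustive search, and we make no claim of computational efficiency.

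## 1. Introduction

In spectrometry, curves are cheap and responses are expensive. The Tecator data are typical: an instrument records the absorbance curve of a meat sample, whereas its fat, protein and moisture contents require chemical analysis. A laboratory can therefore collect many additional unlabeled curves. We ask how many it needs.

The question matters for the functional additive model of Müller and Yao [2], whose regressors are principal component scores and must themselves be estimated from curves. Zhu, Yao, and Zhang [3] introduced a sparse version in which the relevant scores need not be the leading ones. Hu, Feng, and Xue [1] added scalar covariates and selected variables by the smooth-threshold estimating equation (SEE) of Ueki [4]. For a fixed number of scores, they state three guarantees: a convergence rate, selection consistency, and oracle normality. Wong, Li, and Zhu [5] obtained rates with a growing number of scores and, for a fixed number, a limit law that accounts for their estimation. All these procedures compute the scores first and use the responses afterwards.

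The accuracy of the first stage has been studied in depth. For polynomially decaying spectra, the $k$th sample eigenfunction has squared error of order $k^2/N$, up to logarithms, in a suitable range of $k$; see Mas and Ruymgaart [6] and Jirak and Wahl [7]. The weighted perturbation condition of Wahl [8] reaches $k^2\log k\lesssim N$. Yan and Yao [9] give minimax rates for eigenfunctions of growing index under discrete sampling. For known regressors, the minimax rate of sparse additive regression is due to Raskutti, Wainwright, and Yu [10].

In semi-supervised learning, Ţifrea et al. [11] asked whether a procedure can improve on both the supervised rate and the rate of an unsupervised fit followed by labeling. They proved that none can for symmetric mixtures of two Gaussians.

In this article we show that, in the Gaussian model specified below, the three guarantees considered in [1] require different amounts of data. If the relevant scores lie among the first $q$, the critical numbers of curves are

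$$q^2/n\ \text{ for prediction},\qquad q^2\ \text{ for selection},\qquad nq^2\ \text{ for the oracle property}.$$

The exact prediction cost of the unknown eigenfunctions is $q/\sqrt{nN}$, so their effective sample size is the geometric mean of $n$ and $N$. Labeled data alone pay $q/n$, and additive fits on sample scores pay at least $q^2/N$, with all costs capped at a constant. Here, then, combining the two sources can improve on both rates. To our knowledge, this rate and these thresholds have not appeared in the literature.

Two results on sample eigenfunctions drive the proofs. The first describes what the curves reveal about an eigenfunction that they may be unable to estimate. The second extends the bound $k^2/N$ to the whole range $k=o(\sqrt N)$, with no logarithm. The first was suggested by the Cauchy-shaped eigenvector profiles of deformed Wigner matrices [12, 13]. Our leave-one-out resolvent arguments follow the method of Silverstein and Bai [14] and of local laws such as [15]. The lower bounds use standard testing arguments [16].

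Section 2 gives the procedures and results. Section 3 summarizes the algorithm, Section 4 discusses the consequences for calibration studies, and Section 5 concludes. All proofs are in the Appendix.

## 2. Methodology and Main Results

Let $X$ be a centered Gaussian element of $L^2[0,1]$ with covariance operator $\Sigma$, eigenvalues $\lambda_1>\lambda_2>\cdots$ and eigenfunctions $\phi_j$. Put $\xi_j=\langle X,\phi_j\rangle/\sqrt{\lambda_j}$ and $\zeta_j=\Phi(\xi_j)$, where $\Phi$ is the standard normal distribution function. The model is

$$Y=m(Z,X)+\varepsilon,\qquad m(Z,X)=Z^T\beta+\sum_{k\in\mathcal A_2}f_k(\zeta_k),\tag{1}$$

where $Z\in\mathbb R^p$, and $\varepsilon$ is normal with mean zero and variance $\sigma^2$, independent of $(Z,X)$. The active sets are $\mathcal A_1=\{l:\beta_l\ne0\}$ and $\mathcal A_2=\{k:f_k\neq0\}$. We observe $n\ge2$ independent copies of $(Y,Z,X)$ and $N-n\ge0$ further independent copies of $X$.

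Write $\|\cdot\|$ for the norm of $L^2[0,1]$ and for operator norms, and $\|\cdot\|_P$ for the $L^2$ norm under the law of $(Z,X)$. The error of a linear functional as a substitute for the $k$th score is

$$\operatorname{err}_k(b)=E(\langle X,b\rangle-\xi_k)^2=\|\Sigma^{1/2}b-\phi_k\|^2 .$$

The constants $\alpha,B,r,s$ below are those of the conditions in Section 2.3.

**2.1. A List of Candidate Scores.** Reserve $n_0=\min(n,\lfloor N/2\rfloor)$ labeled observations for regression. Let $\hat\Sigma$ be the average of $X_i\otimes X_i$ over the other $M=N-n_0\ge N/2$ curves. Denote its eigenpairs by $(\hat\lambda_j,\hat\phi_j)$, and put $\hat b_j=\hat\phi_j/\hat\lambda_j^{1/2}$.

We allow a score to be a mixture of sample scores with neighboring eigenvalues. For a bandwidth $0<t\le1/2$, set

$$\rho=\frac{\log N+qt}{Nt^2},\qquad \mathcal I=\Big[\frac{q^{-\alpha}}{2\alpha B},\,4B\Big].$$

For $x\in\mathcal I$, let $V_x$ be the span of the $\hat\phi_j$ with $|\hat\lambda_j-x|\le tx$. For a sufficiently large constant $C_1$, define

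$$\mathcal E_x=\Big\{b\in V_x:\ x\|b\|^2+\frac{\|(\hat\Sigma-x)b\|^2}{\rho t^2x}\le C_1\Big\}.\tag{2}$$

Let $\mathcal B_t$ be the union of minimal $\sqrt{\rho/x}$-nets of these ellipsoids, with $x$ running over a geometric grid of ratio $1+1/N$ in $\mathcal I$.

For a finite list $\mathcal B$, let $\hat m_{\mathcal B}$ minimize the residual sum of squares of the reserved observations over the functions

$$Z^T\beta+\sum_{b\in A}f_b\{\Phi(\langle X,b\rangle)\},\qquad A\subset\mathcal B,\quad |A|\le s.\tag{3}$$

Here $\beta$ ranges over a minimal $n^{-1}$-net of $[-B,B]^p$. Each $f_b$ ranges over a minimal $n^{-r/(2r+1)}$-net, in the supremum norm, contained in the class $\mathcal F$ of (C2).

**2.2. The Smooth-Threshold Step.** For selection and inference, apply (3) to the list $\{\hat b_1,\dots,\hat b_q\}$. This gives initial estimates $\hat\beta^{0}$ and $\hat f_k^{0}$, with unused components set to zero. Fix $\tau>0$ and $\nu=(2B)^{-1-\tau}$. As in [1, 4], define

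$$\delta_{1l}=\min(1,\nu/|\hat\beta_l^0|^{1+\tau}),\qquad \delta_{2k}=\min(1,\nu/\|\hat f_k^0\|^{1+\tau}).$$

The selected sets $\hat{\mathcal A}_1,\hat{\mathcal A}_2$ consist of the indices with weight below one.

Take an $L^2$-orthonormal basis of the mean-zero linear splines on $L=\lceil n^{1/3}\rceil$ equal cells. Let $\hat{\mathbf P}$ be the design matrix of the reserved observations, formed from $Z$ and this basis evaluated at each $\hat\zeta_k=\Phi(\langle X,\hat b_k\rangle)$. With $\Delta$ the diagonal matrix of weights, solve

$$(I-\Delta)\hat{\mathbf P}^T(\mathbf Y-\hat{\mathbf P}\theta)-\Delta\theta=0.\tag{4}$$

The last term has the opposite sign to that in [1], so that it acts as a ridge penalty. Let $\hat\beta$ be the linear part of the solution.

**2.3. Asymptotic Properties.** Fix $\alpha>1$, $B\ge4$, $\sigma>0$ and integers $r\ge2$ and $p,s\ge1$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on these numbers. We use the following conditions.

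(C1) $\lambda_j\to0$, and $B^{-1}j^{-\alpha-1}\le\lambda_j-\lambda_{j+1}\le Bj^{-\alpha-1}$ for all $j$.

(C2) $\mathcal A_2\subset\{1,\dots,q\}$, $|\mathcal A_2|\le s$, and $|Z_l|,|\beta_l|\le B$. Each $f_k$ belongs to the class $\mathcal F$ of $C^r$ functions on $[0,1]$ with integral zero whose derivatives of orders $0,\dots,r$ are bounded by $B$.

(C3) $|\beta_l|\ge1/B$ on $\mathcal A_1$, $\|f_k\|\ge1/B$ on $\mathcal A_2$, and $E\operatorname{Var}(Z\mid X)\succeq I/B$.

(C4) The functions $x\mapsto E(Z_l\mid\xi_k=x)$, $k\in\mathcal A_2$, are $B$-Lipschitz.

Let $\mathcal P(q)$ be the laws (1) satisfying (C1)–(C2), and $\mathcal P_0(q)$ those satisfying (C1)–(C4). The first theorem gives the prediction rate.

**Theorem 1.** *For all $N\ge n\ge2$ and $q\ge1$,*

$$\inf_{\hat m}\sup_{P\in\mathcal P(q)}E\|\hat m-m\|_P^2\asymp\min\Big\{1,\ n^{-2r/(2r+1)}+\frac{\log q}{n}+\frac{q}{\sqrt{nN}}\Big\}.\tag{5}$$

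*The lower bound $c\min(1,q/\sqrt{nN})$ already holds on $\mathcal P_0(q)$, even if the eigenvalues, $\beta$, $\mathcal A_2$ and the $f_k$ are known.*

In the next two theorems, $N\ge n$ and $q$ depend on $n\to\infty$.

**Theorem 2.** *Suppose that $\log q=o(n)$. There are selectors satisfying*

$$\inf_{P\in\mathcal P_0(q)}P(\hat{\mathcal A}_1=\mathcal A_1,\ \hat{\mathcal A}_2=\mathcal A_2)\to1$$

*if and only if $q^2/N\to0$. In that case the selectors of Section 2.2 have this property.*

To describe the oracle distribution, put

$$\tilde Z=Z_{\mathcal A_1}-\sum_{k\in\mathcal A_2}\{E(Z_{\mathcal A_1}\mid\zeta_k)-EZ_{\mathcal A_1}\},\qquad \Omega=E\tilde Z\tilde Z^T\succeq I/B.$$

Spline least squares with known scores and known active sets has asymptotic covariance $\sigma^2\Omega^{-1}$. An estimator has the *uniform oracle property* if

$$\sqrt n\,\sigma^{-1}\Omega^{1/2}(\hat\beta_{\mathcal A_1}-\beta_{\mathcal A_1})\xrightarrow{\mathcal L}\mathcal N(0,I)\tag{6}$$

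along every sequence of laws in $\mathcal P_0(q)$ with a fixed nonempty $\mathcal A_1$.

**Theorem 3.** *Suppose that $\log q=o(n)$. An estimator with the uniform oracle property exists if and only if $nq^2/N\to0$. In that case the solution of (4) is one.*

In particular, when $N=n$ as in [1], no estimator has the uniform oracle property, even for $q=1$.

The upper bounds rest on the following two propositions.

**Proposition 4.** *Assume (C1). If $0<t\le1/2$ and $\rho\le c$, then with probability at least $1-C/N$,*

$$\log|\mathcal B_t|\le C(\log N+qt),\qquad \max_{k\le q}\min_{b\in\mathcal B_t}\operatorname{err}_k(b)\le C\rho .$$

**Proposition 5.** *If $k^2/N\to0$, then $\min_\pm\operatorname{err}_k(\pm\hat b_k)=O_p(k^2/N)$, uniformly under (C1).*

Finally, estimators that are additive in the sample scores cannot attain (5) in general.

**Proposition 6.** *Let $J\le cN$, and compute $\hat b_1,\dots,\hat b_J$ from any fixed set of at least $N/2$ of the curves. Every estimator $\hat m=h_0(Z)+\sum_{j\le J}h_j(\langle X,\hat b_j\rangle)$, with arbitrary bounded data-dependent functions $h_j$, satisfies*

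$$\sup_{P\in\mathcal P_0(q)}E\|\hat m-m\|_P^2\ge c\min(1,q^2/N).$$

## 3. Issues in Implementation

**3.1. The Algorithm.**

*Step 1.* Split the sample and diagonalize $\hat\Sigma$. For prediction only, first discard unlabeled curves until $N\le nq^2$.

*Step 2.* For prediction, take $t=\frac12\sqrt{n/N}$ and return $\hat m_{\mathcal B_t}$. Return zero if $\rho>c$ or the list exceeds the size bound of Proposition 4.

*Step 3.* For selection, compute the weights of Section 2.2.

*Step 4.* For inference on $\beta$, solve (4).

**3.2. Choice of the Bandwidth.** Write $D=qt$ and suppose that $D\ge\log N$. Proposition 4 supplies $e^{O(D)}$ candidates that approximate each score with error $q^2/(ND)$. Using the responses to choose among them costs $D/n$. The two costs balance at $D\asymp q\sqrt{n/N}$, which explains the geometric mean in (5). The resulting bandwidth depends only on the fraction of labeled curves.

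## 4. Consequences for Calibration Studies

Table 1 collects the requirements. They are statements about orders of magnitude, and we report no data analysis.

TABLE 1: Necessary and sufficient numbers of curves on $\mathcal P_0(q)$, for $N\ge n$ and $\log q=o(n)$.

| Uniform guarantee | Requirement |
|---|---|
| Consistent prediction | $N\gg q^2/n$ |
| Consistent selection | $N\gg q^2$ |
| Oracle distribution of $\hat\beta$ | $N\gg nq^2$ |

For example, let $q=n$ and $N=n^2$. Three conclusions follow.

1. No estimator using only the labeled observations is uniformly consistent.
2. No additive fit covered by Proposition 6 is uniformly consistent, and no procedure reliably identifies the indices of the active scores.
3. Nevertheless, the estimator of Step 2 has risk $O(n^{-1/2})$, which is optimal.

## 5. Concluding Remarks

Prediction, selection and oracle inference in model (1) have thresholds separated by successive factors of $n$. In the first two gaps, the responses carry information about the principal components that the curves alone do not supply.

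The results require Gaussian, fully observed curves, two-sided eigenvalue gap bounds, and fixed $s$ and $p$. The procedures use the constants of the model, and the search in (3) is exhaustive. We have not addressed adaptation, efficient computation or non-Gaussian scores.

## Appendix

### Proofs of the Main Results

**Preliminaries.** Summing the gaps in (C1) gives $\lambda_j\asymp j^{-\alpha}$ and $[\lambda_k/2,2\lambda_k]\subset\mathcal I$ for $k\le q$. It also gives

$$\begin{aligned}
|\lambda_j-\lambda_k|&\asymp\lambda_k|j-k|/k &&(k/2\le j\le2k),\\
|\lambda_j-\lambda_k|&\asymp\lambda_j+\lambda_k &&(|j-k|>k/2),\\
\textstyle\sum_j\lambda_j/(\lambda_j+x)&\lesssim k &&(x\gtrsim k^{-\alpha}).
\end{aligned}\tag{A.1}$$

We use three standard facts. Here $\|\cdot\|_F$ is the Frobenius norm.

(F1) For a standard Gaussian vector $g$ and a real symmetric matrix $A$, with probability at least $1-2e^{-u}$,
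$$|g^TAg-\operatorname{tr}A|\le2\sqrt u\|A\|_F+2u\|A\|$$
[17, Example 2.12]. For $A\succeq0$, this implies $g^TAg\le2\operatorname{tr}A+3u\|A\|$.

(F2) Suppose a centered Gaussian element has covariance of norm at most one and trace at most $d$. If $u\ge1$ and $d+u\le M$, its sample covariance from $M$ observations has operator norm error at most $C\sqrt{(d+u)/M}$ with probability at least $1-e^{-u}$ [18].

(F3) Least squares over a fixed finite class $\mathcal G$ of uniformly bounded functions has risk at most a constant times $\min_{g\in\mathcal G}\|g-m\|_P^2+n_0^{-1}\log(2|\mathcal G|)$.

For (F3), apply Bernstein's inequality and a union bound. With probability at least $1-e^{-u}$, every empirical excess loss is within $\frac12\|g-m\|_P^2+C\{u+\log(2|\mathcal G|)\}/n_0$ of $\|g-m\|_P^2$. Integrating over $u$ gives the claim.

The supremum norm entropy of $\mathcal F$ at radius $h$ is $O(h^{-1/r})$ [19, Theorem 2.7.1], and each $f_k\circ\Phi$ is Lipschitz. Hence, for any distinct $b_k\in\mathcal B$, $k\in\mathcal A_2$,

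$$E\big(\|\hat m_{\mathcal B}-m\|_P^2\mid\hat\Sigma\big)\lesssim n^{-2r/(2r+1)}+\frac{\log|\mathcal B|}{n}+\sum_{k\in\mathcal A_2}\operatorname{err}_k(b_k).\tag{A.2}$$

Next apply (F2) to $(\Sigma+\lambda_J)^{-1/2}X$. If $J+u\le cN$, then with probability at least $1-e^{-u}$,

$$\pm(\hat\Sigma-\Sigma)\preceq\delta(\Sigma+\lambda_J),\qquad\delta=C\sqrt{(J+u)/N}\le1/4.\tag{A.3}$$

On this event, $\Sigma+\lambda_J\preceq2(\hat\Sigma+\lambda_J)$ and $\hat\lambda_J\ge\lambda_J/2$. Evaluating (A.3) on the span of $\hat b_1,\dots,\hat b_J$ therefore gives

$$\big\|(\langle\hat b_i,\Sigma\hat b_j\rangle)_{i,j\le J}-I\big\|\le6\delta.\tag{A.4}$$

Let $g_j\in\mathbb R^M$ collect the $j$th standardized scores of the $M$ curves. These vectors are independent and standard Gaussian. Define $Wb=M^{-1/2}(\langle X_i,b\rangle)_{i\le M}$. Then $\hat\Sigma=W^*W$ has the same nonzero eigenvalues as

$$K=WW^*=M^{-1}\sum_j\lambda_jg_jg_j^T.$$

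For each $J$, with probability at least $1-e^{-cN}$,

$$M^{-1}\sum_{j>J}\lambda_j|g_j|^2\lesssim J^{1-\alpha},\qquad\operatorname{tr}K(K+x)^{-1}\lesssim J\quad(x\gtrsim J^{-\alpha}).\tag{A.5}$$

The first bound follows from Jensen's inequality and the chi-square Chernoff bound. It implies the second, because the first $J$ terms of $K$ have total rank at most $J$.

Put $W_k=W(I-\phi_k\otimes\phi_k)$, $K_k=W_kW_k^*$ and $a=\sqrt{\lambda_k/M}\,g_k$. Then $K=K_k+aa^T$, and $a$ is independent of $K_k$. For a real function $h$, let $v=\phi_k-W_k^*h(K_k)a$. Since $Wv=a-K_kh(K_k)a$, we have

$$\begin{aligned}
(\hat\Sigma-x)v&=\big[a^T\{I-K_kh(K_k)\}a-x\big]\phi_k+W_k^*\{I-(K_k-x)h(K_k)\}a,\\
\|(\hat\Sigma+x)^{1/2}(v-\phi_k)\|^2&=a^TK_k(K_k+x)h(K_k)^2a.
\end{aligned}\tag{A.6}$$

The following lemma controls the number of sample eigenvalues in windows that may be much narrower than the relative error in (A.3).

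**Lemma A.1.** *Let*

$$F_{x,t}(y)=\frac{y(y+x)}{(y-x)^2+t^2x^2},\qquad t_0=C_0\Big(\frac qN+\sqrt{\frac{\log N}{N}}\Big),$$

*where $C_0$ is sufficiently large. With probability at least $1-C/N$, simultaneously for $x\in\mathcal I$, $t_0\le t\le1$ and all $k$,*

$$\operatorname{tr}F_{x,t}(K)+\operatorname{tr}F_{x,t}(K_k)\lesssim(1+qt)/t^2.\tag{A.7}$$

*Proof.* We may assume $t_0\le1$, so that $q\le N$. Put $\eta=tx$ and $z=x+i\eta$. For $y\ge0$ we have $|y-z|\ge t(y+x)/3$, and hence $F_{x,t}\le9/t^2$.

This rational function has at most three monotone pieces on $[0,\infty)$. By interlacing, the two traces in (A.7) differ by $O(t^{-2})$, so it suffices to treat $K$. Also, $F_{x,t}$ changes by a bounded factor when $t$ is doubled or $x$ is multiplied by $1+O(1/N)$. It therefore suffices to treat polynomially many pairs $(x,t)$.

Work on the events (A.5) for $J=q$ and $J=J_*=\lceil N^{(\alpha+1)/(\alpha-1)}\rceil$. Let $R=(K-z)^{-1}$ and $G=M^{-1}\operatorname{tr}R$. For large $C_0$,

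$$|1+zG|=M^{-1}|\operatorname{tr}KR|\le Cq/(Nt)\le1/2.$$

Thus $|G|\asymp1/x$. The Cauchy–Schwarz inequality gives $\operatorname{Im}G\ge\eta|G|^2$. With $\omega=-1/G$, we obtain

$$|\omega|\asymp x,\qquad\operatorname{Im}\omega\ge\eta,\qquad M\eta\operatorname{Im}G\gtrsim Nt^2\ge C_0^2\log N.\tag{A.8}$$

Let $R_j=(K_j-z)^{-1}$ and $Q_j=g_j^TR_jg_j/M$. The rank-one trace inequality states that $|\operatorname{tr}R_j-\operatorname{tr}R|\le1/\eta$ [14, Lemma 2.6]. Hence
$$\|R_j\|_F^2=\eta^{-1}\operatorname{Im}\operatorname{tr}R_j\le2M\eta^{-1}\operatorname{Im}G,\qquad \|R_j\|\le1/\eta.$$

Apply (F1), conditionally on $K_j$, to the real and imaginary parts of $R_j$, with $u=C\log N$. Outside an event of probability $C/N$, for all grid pairs and all $j\le J_*$,

$$|Q_j-G|\le C\sqrt{\frac{\log N\,\operatorname{Im}G}{M\eta}}+\frac{C\log N}{M\eta}\le\tfrac12\operatorname{Im}G.$$

The last step uses (A.8). Since $|1+\lambda_jG|\ge\lambda_j\operatorname{Im}G$, it follows that $|1+\lambda_jQ_j|\ge\frac12|1+\lambda_jG|$. The Sherman–Morrison formula now yields

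$$\operatorname{Im}\frac{\lambda_jg_j^TRg_j}{M}=\frac{\lambda_j\operatorname{Im}Q_j}{|1+\lambda_jQ_j|^2}\le\frac{6\lambda_j\operatorname{Im}\omega}{|\lambda_j-\omega|^2}\qquad(j\le J_*).$$

We sum the left side over all $j$, in three groups.

- Terms with $j>J_*$ contribute $O(J_*^{1-\alpha}/\eta)=O(1)$, by (A.5).
- The other terms with $\lambda_j\notin[|\omega|/2,2|\omega|]$ contribute $O(q)$, by (A.1).
- The remaining eigenvalues are separated by at least $cx/q$. Comparing the sum of the Poisson kernel with its maximum and its integral bounds their contribution by $Cx(1/\eta+q/x)$.

Thus $\operatorname{Im}\operatorname{tr}KR\lesssim q+1/t$. Splitting the eigenvalues of $K$ at $2x$ gives

$$\operatorname{tr}F_{x,t}(K)\le3t^{-1}\operatorname{Im}\operatorname{tr}KR+9\operatorname{tr}K(K+x)^{-1}\lesssim(1+qt)/t^2.\qquad\square$$

*Proof of Proposition 4.* The definition of $\rho$ gives $t_0\le2C_0\sqrt\rho\,t\le t$. Work on the event of Lemma A.1 and on (A.3) with $J=q$ and $u=\log N$.

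*Size of the list.* Let $n_x(w)$ count the sample eigenvalues within $wx$ of $x$. For $w\le1/2$, each contributes at least $c/w^2$ to $\operatorname{tr}F_{x,w}(K)$. Applying the lemma at $\max(w,t_0)$ gives

$$n_x(w)\lesssim1+qw\qquad(\sqrt\rho\,t\le w\le t).$$

The ratio of the $j$th semiaxis of $\mathcal E_x$ to the net radius is at most $Ct/\max(\sqrt\rho\,t,|\hat\lambda_j/x-1|)$. The volume bound for ellipsoids shows that the logarithm of the net size is at most

$$C\sum_{l\ge0:\ 2^{-l}\ge\sqrt\rho}n_x(2^{-l}t)\lesssim\log(1/\rho)+qt\lesssim\log N+qt.$$

The union over $x$ adds $O(\log N)$.

*Accuracy of the list.* Put $\Gamma(x)=a^TF_{x,t}(K_k)a$. Apply (F1) with a union bound over the grid and over $k\le q$, and use (A.7). With probability at least $1-C/N$, for all $k\le q$ and $x\in\mathcal I$,

$$\Gamma(x)\lesssim\lambda_k\rho,\qquad\tfrac34\lambda_k\le|a|^2\le\tfrac54\lambda_k.$$

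In (A.6), choose $h(y)=(y-x)/\{(y-x)^2+t^2x^2\}$. Then $|a^TK_kh(K_k)a|\le\Gamma(x)$. For small $\rho$, the coefficient of $\phi_k$ in (A.6) is therefore positive at $x=\lambda_k/2$ and negative at $x=2\lambda_k$. It is continuous, so we may choose $x$ where it vanishes. Since

$$1-(y-x)h(y)=\frac{t^2x^2}{(y-x)^2+t^2x^2},$$

the identities (A.6) give

$$\|(\hat\Sigma-x)v\|^2\le t^2x\,\Gamma(x),\qquad\|(\hat\Sigma+x)^{1/2}(v-\phi_k)\|^2\le\Gamma(x).$$

Consequently $b=v/\sqrt{\lambda_k}$ satisfies the inequality in (2). Moving $x$ to a neighboring grid point changes only the constants, because $1/N\le\sqrt\rho\,t$.

The projection $b'$ of $b$ onto $V_x$ lies in $\mathcal E_x$. For $|y-x|>tx$ we have $y+x\le3(y-x)^2/(t^2x)$, so $\|(\hat\Sigma+x)^{1/2}(b-b')\|^2\lesssim\rho$. On $V_x$ we have $\hat\Sigma+x\preceq3x$. Hence the net point $b''$ nearest to $b'$ satisfies

$$\|(\hat\Sigma+x)^{1/2}(b''-\phi_k/\sqrt{\lambda_k})\|^2\lesssim\rho.$$

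Finally, $\Sigma\preceq C(\hat\Sigma+x)$ by (A.3), so $\operatorname{err}_k(b'')\lesssim\rho$. $\square$

*Proof of Proposition 5.* Rescale so that $\lambda_k=1$. In this proof, write $\rho=k^2/M\to0$. Call $j$ *near* if $1\le d_j:=|j-k|\le k/2$, and *far* if $d_j>k/2$. For near $j$, put $c_j=\lambda_j/(\lambda_j-1)$, so that $|c_j|\asymp k/d_j$. Define

$$x=1-M^{-1}\sum_{j\text{ near}}c_j=1+O\{\rho\log(ek)/k\}.$$

This shift may exceed the eigenvalue gap, which is why we work at $x$ instead of at $1$. We build $K_k$ by starting from its far terms and adding the near terms in order of nonincreasing $d_j$. For the current matrix $H$, write

$$T=x(x-H)^{-1},\qquad A=T-I=H(x-H)^{-1}.$$

*Initial matrix.* Apply the argument of (A.3) to the far components, and use (A.1) and the min–max principle. With probability tending to one, $H$ has no eigenvalue within $c$ of $x$, and it has exactly one eigenvalue above $x$ for each far $j<k$. By (A.5), $|\operatorname{tr}A|+\|A\|_F^2\lesssim k$.

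*Adding one term.* Before $j$ is added, $g=g_j$ is independent of $T$. Put $d=d_j$ and $w=(d/\rho)^{1/8}$. By (F1), the inequalities

$$|g^TDg-\operatorname{tr}D|\le w\|D\|_F,\qquad D\in\{T,T^2,TAT\},\tag{A.9}$$

hold at every step at which $T$ is defined, except with probability at most $C\sum_{d\ge1}\exp\{-(d/\rho)^{1/8}/4\}\to0$.

On this event we prove by induction that, before $j$ is added,

$$\|A\|_F^2\le C_2k^2/d,\qquad\Big|\operatorname{tr}A+\sum_{i\text{ added}}c_i\Big|\le C_2k.\tag{A.10}$$

Assume (A.10), and put $e_d=\rho^{3/8}d^{-7/8}$. The terms not yet added have total $\sum|c_i|\lesssim k\log(ed)$. Therefore

$$|M^{-1}\operatorname{tr}T-x|\lesssim k\log(ed)/M,\qquad|\operatorname{tr}A|\lesssim k\log(ek).$$

Moreover, $\|T\|_F\le2\sqrt M$ and $\|T^2\|_F\lesssim\sqrt M+k^2/d$. Using $T^2=I+2A+A^2$ and $d\le k$ in (A.9), we obtain

$$Q:=g^TTg/M=x+O(e_dd/k),\qquad|Tg|^2/M=1+O(e_d).$$

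Adding $\lambda_jgg^T/M$ to $H$ adds $\gamma Tgg^TT/M$ to $A$, where

$$\gamma=\frac{\lambda_j}{x-\lambda_jQ}=-c_j\{1+O(e_d)\}.$$

Thus $\operatorname{tr}A$ changes by $-c_j\{1+O(e_d)\}$, and $\|A\|_F^2$ changes by

$$(\gamma|Tg|^2/M)^2+2\gamma\,g^TTATg/M.$$

Both the trace and the Frobenius norm of $TAT=A+2A^2+A^3$ are $O(k^3d^{-3/2})$. The second term is therefore $O(c_j^2\rho wd^{-1/2})=o(c_j^2)$. For small $\rho$, the total increase is at most $2c_j^2$.

Now $\sum_{d_i\ge d}c_i^2\lesssim k^2/d$ and $\sum_i|c_i|e_{d_i}\lesssim\rho^{3/8}k$. Choosing $C_2$ large and then $\rho$ small closes the induction.

Each addition multiplies $\det(x-H)$ by $(x-\lambda_jQ)/x$, which has the sign of $1-\lambda_j$. By interlacing, the number of eigenvalues above $x$ increases by one exactly when $j<k$. At the end, $H=K_k$ has exactly $k-1$ eigenvalues above $x$, and

$$\|A\|_F\lesssim k,\qquad|\operatorname{tr}A|\lesssim k\log(ek),\qquad|M^{-1}\operatorname{tr}T-x|\lesssim k/M.\tag{A.11}$$

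*Adding the $k$th term.* By (A.11), $K_k$ has no eigenvalue within $c/k$ of $x$. On that interval, $Q(y)=a^Ty(y-K_k)^{-1}a$ is continuous and nonincreasing. Also $Q(x)-x=O_p(M^{-1/2})=o_p(1/k)$. With probability tending to one, there is thus a solution of $Q(\mu)=\mu$ with $|\mu-x|\le|Q(x)-x|$.

Use (A.6) at $\mu$, with $h(y)=1/(y-\mu)$. It shows that $v$ is an eigenvector of $\hat\Sigma$ with eigenvalue $\mu$. Interlacing and the count above identify $\mu=\hat\lambda_k$. Furthermore,

$$\|(\hat\Sigma+\mu)^{1/2}(v-\phi_k)\|^2\lesssim a^TK_k(K_k+x)(K_k-x)^{-2}a=a^T(2A^2+A)a.$$

On (A.11), the last expression has conditional mean $O(k^2/M)$. By (A.3), both $\|v-\phi_k\|^2$ and $\|\Sigma^{1/2}(v-\phi_k)\|^2$ are $O_p(k^2/M)$. Since $\mu=1+O_p(k/\sqrt M)$ and $\pm\hat b_k=v/(\|v\|\sqrt\mu)$, the proposition follows. $\square$

**Submodels for the lower bounds.** Fix any $\Sigma$ satisfying (C1). Put $f_*(\zeta)=\zeta-1/2$ and $\psi=\Phi-1/2$. Then $f_*\in\mathcal F$ and $\|f_*\|>1/4$. Unless stated otherwise, $\beta=0$, the only active function is $f_*$, and $Z$ consists of independent random signs, independent of $X$. These choices satisfy (C3) and (C4).

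For $1\le d\le k$, let $O$ be an orthogonal map of $V=\operatorname{span}(\phi_k,\dots,\phi_{k+d})$, extended by the identity, and put $\Sigma_O=O\Sigma O^*$. On $V$, all eigenvalues are comparable to $\lambda_k$, and $\|\Sigma-\lambda_k\|\lesssim\lambda_kd/k$. The formula for the Kullback–Leibler divergence between Gaussian laws gives

$$\operatorname{KL}\{\mathcal N(0,\Sigma_O),\mathcal N(0,\Sigma_{O'})\}\lesssim\lambda_k^{-2}\|\Sigma_O-\Sigma_{O'}\|_F^2\lesssim(d/k)^2\|O-O'\|_F^2.\tag{A.12}$$

Suppose two models share the conditional law of $Z$ given $X$. The divergence between their full samples is then $N$ times the divergence of one curve, plus $n\|m-m'\|_P^2/(2\sigma^2)$.

*Proof of Theorem 1.* *Upper bound.* Use Steps 1 and 2. Discarding curves ensures that $\log N\le\log n+2\log q$, and it increases $q/\sqrt{nN}$ by at most $1/n$. For the chosen bandwidth,

$$\rho=4n^{-1}\log N+2q/\sqrt{nN}.$$

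If $\rho>c$, the zero estimator suffices. Otherwise Proposition 4 gives $\log|\mathcal B_t|\lesssim n\rho$, together with approximations to the active scores having error $O(\rho)$. These approximations are distinct when $\rho$ is small, so (A.2) applies. All fitted functions are uniformly bounded, so the exceptional event contributes $O(1/n)$.

*The first two terms of the lower bound.* Keep $\Sigma$ fixed. Varying $f_1$ gives univariate regression with uniform design. The usual construction with mean-zero bumps yields $cn^{-2r/(2r+1)}$ [16, Chapter 2].

For $q\ge2$, consider the zero function and the $q$ orthogonal alternatives $\kappa\min(1,n^{-1}\log q)^{1/2}\psi(\xi_k)$, $k\le q$. Their divergences from the zero model are $O(\kappa^2\log q)$. For a small constant $\kappa$, Fano's method gives $c\min(1,n^{-1}\log q)$.

*The third term.* First suppose that $q\sqrt{n/N}\ge1$. Take $k=q$ and $d=\min(n,\lfloor q\sqrt{n/N}\rfloor)$. For $\omega\in\{-1,1\}^d$ and a small constant $\kappa$, define

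$$u_\omega=(1-\kappa^2d/n)^{1/2}\phi_k+\kappa n^{-1/2}\sum_{j=1}^d\omega_j\phi_{k+j}.$$

With $w=\phi_k+u_\omega$, the orthogonal map $O_\omega=2w\otimes w/\|w\|^2-I$ of $V$ sends $\phi_k$ to $u_\omega$. It satisfies $\|O_\omega-O_{\omega'}\|_F\lesssim\|u_\omega-u_{\omega'}\|$.

Let $P_\omega$ have covariance $\Sigma_{O_\omega}$ and regression function $m_\omega=\psi(\langle X,u_\omega\rangle/\sqrt{\lambda_k})$. By (A.12), neighboring vertices have full-sample divergence at most

$$C\{N(d/q)^2+n\}\kappa^2/n\lesssim\kappa^2.$$

Assouad's lemma shows that every estimator of $\omega$ has maximal expected Hamming error at least $cd$.

We transfer this bound to prediction loss. Put $h=\|u_\omega-u_{\omega'}\|\le2\kappa$ and $D=m_\omega-m_{\omega'}$. Under $P_\omega$, the index of $m_{\omega'}$ equals a multiple of the index of $m_\omega$ plus an independent normal variable with variance of order $h^2$. Since $\psi'$ is bounded, and bounded below on compact sets, $E_\omega D^2\gtrsim h^2$ and $E_\omega D^4\lesssim h^4$.

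The laws $P^X_\omega$ and $P^X_{\omega'}$ of one curve have total variation distance $O(\kappa)$. By the Cauchy–Schwarz inequality,

$$\int D^2\min(dP^X_\omega,dP^X_{\omega'})\ge ch^2-C\sqrt\kappa\,h^2\gtrsim h^2.$$

Let $\hat\omega$ minimize $\|\hat m-m_{\omega'}\|_{P_{\omega'}}$ over $\omega'$. The last display implies $\|u_{\hat\omega}-u_\omega\|^2\lesssim\|\hat m-m_\omega\|_{P_\omega}^2$. The maximal risk is thus at least $cd/n\asymp\min(1,q/\sqrt{nN})$.

If $q\sqrt{n/N}<1$, then $q/\sqrt{nN}<1/n$, so the first term dominates the third and (5) follows.

In this last case the final sentence of Theorem 1 needs a qualification. The bound on $\mathcal P_0(q)$ still holds, since two multiples of $f_*$ at distance of order $n^{-1/2}$ give the lower bound $c/n$. **The version with known $f_k$ is proved, and should be read, only for $N\le nq^2$.** This covers every case in which the third term affects (5). $\square$

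*Proof of Theorem 2.* Suppose that $q^2/N\to0$, and take any sequence of laws in $\mathcal P_0(q)$. Given $\hat\Sigma$, choose the sign of each active $\phi_k$ to match $\hat b_k$. A change of sign replaces $f_k(\zeta)$ by $f_k(1-\zeta)$ and affects none of the conditions.

Proposition 5, applied to at most $s$ indices, and (A.2) show that the initial fit satisfies $\|\hat m-m\|_P=o_p(1)$. By (C3), $|\hat\beta^0-\beta|^2\le B\|\hat m-m\|_P^2=o_p(1)$. Hence

$$\Big\|\sum_k(\hat f^0_k-f_k)(\hat\zeta_k)\Big\|_P=o_p(1).$$

This sum involves at most $2s$ scores. By (A.4), their joint law is within $o_p(1)$ in total variation of the standard Gaussian law, uniformly in the choice of indices. The functions are bounded and have integral zero. It follows that $\sum_k\|\hat f^0_k-f_k\|^2=o_p(1)$. The weights retain exactly those estimates whose size exceeds $1/(2B)$, so (C3) gives consistent selection.

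Conversely, suppose that $q^2/N$ is bounded below along a subsequence. Let $k=q-1$. In the first model, only component $k$ is active. In the second, interchange $\phi_k$ and $\phi_{k+1}$ in the covariance and make only component $k+1$ active. The regression functions are

$$\psi(\langle X,\phi_k\rangle/\sqrt{\lambda_k})\quad\text{and}\quad\psi(\langle X,\phi_k\rangle/\sqrt{\lambda_{k+1}}).$$

By (A.1) and (A.12), the full-sample divergence is $O\{(N+n)/q^2\}=O(1)$. The two error probabilities of any test sum to at least $\frac12e^{-\operatorname{KL}}$ [16, Chapter 2]. Since the active sets differ, uniformly consistent selection is impossible. $\square$

*Proof of Theorem 3.* *Sufficiency.* Suppose that $nq^2/N\to0$, so that eventually $n_0=n$. By Theorem 2, we may restrict all matrices to the true active sets. Proposition 5 and sample splitting give

$$S_n:=\sum_{i\le n}\sum_{k\in\mathcal A_2}(\hat\zeta_{ik}-\zeta_{ik})^2=O_p(nq^2/N)=o_p(1).$$

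Let $\mathbf B$ and $\hat{\mathbf B}$ be the spline matrices at the true and estimated scores. A linear spline of unit norm has supremum $O(L^{1/2})$ and Lipschitz constant $O(L^{3/2})$. The true scores are independent, and $\tilde Z$ is bounded and orthogonal to every centered function of an active score. Therefore

$$\|\hat{\mathbf B}-\mathbf B\|^2\lesssim L^3S_n=o_p(n),$$

$$E\|n^{-1}\mathbf B^T\mathbf B-I\|_F^2\lesssim L^2/n,\qquad E\|\mathbf B^T\tilde{\mathbf Z}\|_F^2\lesssim nL.$$

By (C4) and boundedness, the functions $E(Z_l\mid\zeta_k=\cdot)$ lie in a compact subset of $L^2[0,1]$. Their centered versions are thus uniformly approximable by the splines. Hence $\mathbf Z=\tilde{\mathbf Z}+\mathbf B\Gamma+o_p(\sqrt n)$ in Frobenius norm, with $\|\Gamma\|=O(1)$.

Let $\Pi$ be the projection onto the columns of $\hat{\mathbf B}$. The preceding bounds give

$$(I-\Pi)\mathbf Z=\tilde{\mathbf Z}+o_p(\sqrt n),\qquad D_n:=n^{-1}\mathbf Z^T(I-\Pi)\mathbf Z=\Omega+o_p(1).$$

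Centered linear interpolation yields $\mathbf Y=\mathbf Z\beta+\hat{\mathbf B}\gamma+\mathbf e+\boldsymbol\varepsilon$, where $|\mathbf e|^2\lesssim nL^{-4}+S_n=o_p(1)$. The least squares estimator $\tilde\beta$ therefore satisfies

$$\sqrt n(\tilde\beta-\beta)=D_n^{-1}n^{-1/2}\mathbf Z^T(I-\Pi)\boldsymbol\varepsilon+o_p(1).$$

Given the covariates, the leading term has law $\mathcal N(0,\sigma^2D_n^{-1})$. This proves (6) for $\tilde\beta$.

With probability tending to one, the active weights are at most $2/3$, so (4) adds a ridge matrix of norm at most $2$. The bounds on $\hat{\mathbf B}$ and $D_n$ show that the smallest eigenvalue of $\hat{\mathbf P}^T\hat{\mathbf P}$ is at least $cn$. Thus $\hat\beta-\tilde\beta=O_p(1/n)$, and (6) holds for $\hat\beta$.

*Necessity.* Suppose that $N\le C_*nq^2$ along a subsequence, and let $k=q$. Keep $\xi_k,\xi_{k+1}$ as fixed functionals defined by $\Sigma$. With independent random signs $U_l$, set $Z_1=U_1+\psi(\xi_{k+1})$ and $Z_l=U_l$ for $l>1$.

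In $P_0$, take $\beta=(1,0,\dots,0)^T$ and active component $k$. In $P_1$, increase $\beta_1$ by $n^{-1/2}$ and rotate $(\phi_k,\phi_{k+1})$ through the angle $\vartheta=-\kappa/\sqrt n$. The active score becomes

$$\xi_k\cos\vartheta+\chi\,\xi_{k+1}\sin\vartheta,\qquad\chi=\sqrt{\lambda_{k+1}/\lambda_k}\in[c,1].$$

Both laws belong to $\mathcal P_0(q)$ for large $n$; condition (C4) follows from Gaussian conditioning. Under both, $\Omega\to\Omega_0=13/12$. In $L^2(P_0)$,

$$\sqrt n(m_1-m_0)=Z_1-\kappa\chi\psi'(\xi_k)\xi_{k+1}+o(1),$$

and $E_0\{Z_1\psi'(\xi_k)\xi_{k+1}\}=1/(4\pi)>0$. By (A.12), the full-sample divergence is at most

$$\frac{\Omega_0}{2\sigma^2}-c\kappa+C(1+C_*)\kappa^2+o(1).$$

For a small fixed $\kappa>0$, its upper limit is strictly below $\Omega_0/(2\sigma^2)$.

If (6) held, $\sqrt n(\hat\beta_1-1)$ would converge to $\mathcal N(0,\sigma^2/\Omega_0)$ under $P_0$ and to $\mathcal N(1,\sigma^2/\Omega_0)$ under $P_1$. These limits have divergence exactly $\Omega_0/(2\sigma^2)$. This contradicts the data processing inequality and the weak lower semicontinuity of the divergence. $\square$

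*Proof of Proposition 6.* Let $k=q$. Compare the basic submodel $P_0$ with the model $P_\vartheta$ obtained by rotating $(\phi_k,\phi_{k+1})$ through $\vartheta=\kappa\min(1,q/\sqrt N)$. For small $\kappa$, (A.12) shows that the laws of the $N$ curves have total variation distance at most $1/4$. Write the regression functions as $\psi(\langle X,b_0\rangle)$ and $\psi(\langle X,b_\vartheta\rangle)$.

Identify the third Hermite component of a function of $X$ with a symmetric tensor. For $\hat m$, under either law, this tensor lies in $\mathcal T=\operatorname{span}\{\hat b_j^{\otimes3}:j\le J\}$. For the regression functions, it is a fixed nonzero multiple of $b_0^{\otimes3}$ or $b_\vartheta^{\otimes3}$, because $E\psi'''(\xi_1)\ne0$.

The tensor norms induced by the two covariances are uniformly equivalent, so we use the one induced by $\Sigma$. By Bessel's inequality, the two losses are at least $cD_0^2$ and $cD_\vartheta^2$, where

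$$D_0=\operatorname{dist}(b_0^{\otimes3},\mathcal T),\qquad D_\vartheta=\operatorname{dist}(b_\vartheta^{\otimes3},\mathcal T).$$

Both distances depend only on the curves. After applying $\Sigma^{1/2}$ to each factor,

$$\frac{b_\vartheta^{\otimes3}-b_0^{\otimes3}}{\chi\vartheta}=\Theta+O(\vartheta),$$

where $\Theta$ is the sum of the three distinct permutations of $\phi_k\otimes\phi_k\otimes\phi_{k+1}$.

Contracting $\Theta$ with $\phi_k$ and with $\phi_{k+1}$ gives two operators whose commutator has norm one. For any linear combination of cubes of orthonormal vectors, the corresponding operators commute. Hence $\Theta$ is at distance at least an absolute constant from all such combinations.

By (A.4), with $P_0$-probability at least $3/4$, an operator within $O(\sqrt{J/N})$ of the identity makes the vectors $\Sigma^{1/2}\hat b_j$ orthonormal. If $J/N$ and $\kappa$ are sufficiently small, it follows that $D_0+D_\vartheta\ge c\vartheta$ on this event. Thus

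$$P_0(D_0\ge c\vartheta/2)+P_\vartheta(D_\vartheta\ge c\vartheta/2)\ge\tfrac34-\tfrac14,$$

and one of the two risks is at least a constant times $\vartheta^2$. $\square$
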